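# Identification of Boussinesq Flows with Boundary Heating and Observation on a Single Wall Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the flow in a two-dimensional room can be identified using only the room's radiator. The room is a simply connected polygon with an inlet and an outlet. The fluid obeys the Boussinesq equations with known constants and nonzero buoyancy, while its initial state and the forces are unknown. Our main result is that the temperature responses to small heat fluxes, applied and observed on one arbitrarily short wall segment, determine the velocity and the temperature in the whole room throughout the experiment. The flow is assumed to be smooth in time with values in $H^1$ and smooth near the segment, but it need not be small or stable. For the equations linearized at such a steady state, the transfer function of the segment on any frequency band determines the steady state, provided that its temperature gradient does not vanish to infinite order along the whole segment.

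*Keywords:* Boussinesq equations, identifiability, partial boundary data, boundary layers.

## 1. Introduction

We consider an identification problem for the room model of Huhtala, Paunonen and Hu [9]. Their controller is computed from the Boussinesq equations linearized at a steady state, which is taken to be known. This state depends on forces inside the room, and their numerical tests indicate that it is not unique even when the forces are fixed. We ask whether the radiator can find out which state the room is in.

More precisely, let $\Sigma$ be a short segment of the heated wall. We apply an additional heat flux $b$ on $\Sigma$ and record the resulting change $\theta$ of the temperature on $\Sigma$. The data are thus the map
$$
b\longmapsto \theta|_{\Sigma\times(0,\tau)} . \tag{1.1}
$$
No velocity is imposed or measured. The room is a known simply connected polygon, the physical constants are known, and the buoyancy is nonzero. The unknown flow is assumed to be $H^1$ in the room and smooth near $\Sigma$. Under these assumptions we prove the following.

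- For the nonlinear equations, the map (1.1) on arbitrarily small fluxes determines the velocity and the temperature in the whole room for $0\le t\le\tau$, if the flow is smooth in time (Theorem 3.8). The time $\tau>0$ is arbitrary.
- For the linearized equations, (1.1) determines the flow at each time at which its temperature gradient does not vanish to infinite order along all of $\Sigma$ (Theorem 3.7).
- A steady state with this nondegeneracy property is determined by the transfer function on any frequency band. On compact subsets of a finite-dimensional space of such states, finitely many scalar frequency responses give Lipschitz stability (Theorem 4.1).

The mechanism is incompressibility. Rapidly varying heat stays in a thin layer at the wall. Buoyancy moves the fluid in this layer, and the displaced fluid drives a potential flow through the entire room. The data therefore contain integrals of the unknown flow against products of harmonic gradients. Two such integrals, appearing at different orders, give first the vorticity and then the temperature gradient.

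The closest earlier results concern a scalar convection–diffusion equation. Imanuvilov, Uhlmann and Yamamoto [10] determine a time-independent convection term in the plane from an arbitrary part of the boundary. Caro and Kian [5] determine time-dependent convection terms from the whole boundary, or from arbitrary parts if the coefficients are known near the boundary. Partial data results with geometric restrictions appear in [3, 17, 20], and the smooth scalar Calderón problem with one patch in dimension at least three is treated in [19]. For the Navier–Stokes equations, the viscosity is recovered from full boundary data in [11], and the geometry from local velocity measurements in [13]. Recovery of velocity from thermal records is studied in other settings in [23], and control of the linearized equations in a channel through the wall temperature in [15].

The scalar results do not apply to (1.1). The heat flux changes the velocity, which feeds back into the temperature equation, and only one of the three state components is accessible. We know of no earlier result that determines a Boussinesq flow from thermal data on a part of the wall.

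Several ingredients are classical. These are boundary layer expansions [21], the displacement effect [16], determination of Taylor coefficients at the boundary [14], products of harmonic functions [4, 6], and linearization of nonlinear boundary data [12]. The density argument relies on Luecking's theorem on finite rank Toeplitz forms [18].

Section 2 introduces the model and its response operators. Section 3 constructs the probing solutions and proves the uniqueness theorems. Section 4 treats steady states and the example room of [9], and Section 5 closes the paper.

As for notation, $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_{\Gamma'}$ are the *bilinear* $L^2$ pairings on $\Omega$ and on a boundary part $\Gamma'$. We write $L^2E$ for $L^2(0,\tau;E)$, and $\nabla^\perp=(-\partial_y,\partial_x)$. Constants $C$ do not depend on the small parameter $\epsilon$.

## 2. The Room Model

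### 2.1. The Boussinesq Equations with Heating and Sensing

Let $\Omega\subset\mathbb R^2$ be the interior of a simple closed polygon $\Gamma$, with outward normal $n$. The inlet $\Gamma_I$ and the outlet $\Gamma_O$ are disjoint closed arcs of positive length. We set $\Gamma_V=\Gamma_I\cup\Gamma_O$ and $\Gamma_W=\Gamma\setminus\Gamma_V$. The heater $\Gamma_H\subset\Gamma_W$ is an open arc, and $\Gamma_W\setminus\Gamma_H$ has positive length. The corners of $\Omega$ and the endpoints of the two vents are called *vertices*.

We fix an open segment $\Sigma$ whose closure lies in $\Gamma_H$ and contains no vertex. Cartesian coordinates $(x,y)$ are chosen so that $\Sigma\subset\{y=0\}$ and $\Omega$ lies in $\{y>0\}$ near $\Sigma$. Components of vectors are denoted by superscripts.

Let $\nu=1/Re$ and $\kappa=1/(Re\,Pr)$. Let $\beta\ne0$ be the buoyancy vector, of length $|Gr|/Re^2$. Its direction relative to $\Sigma$ is arbitrary. The velocity $w$, the pressure $q$ and the temperature $T$ satisfy
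$$
\begin{aligned}
\dot w&=\nu\Delta w-(w\cdot\nabla)w-\nabla q+\beta T+f_w,\qquad \nabla\cdot w=0,\\
\dot T&=\kappa\Delta T-w\cdot\nabla T+f_T .
\end{aligned}\tag{2.1}
$$
With $\mathbb Dw=\frac12(\nabla w+\nabla w^T)$ and constants $\alpha_v,\alpha_\theta\ge0$, the boundary conditions are
$$
\begin{aligned}
&(2\nu\mathbb Dw-qI)n+\alpha_vw=f_{I,v},&&\kappa\partial_nT+\alpha_\theta T=f_{I,\theta}&&\text{on }\Gamma_I,\\
&(2\nu\mathbb Dw-qI)n=0,&&\partial_nT=0&&\text{on }\Gamma_O,\\
&w=0,&&\kappa\partial_nT=f_H+b&&\text{on }\Gamma_H,\\
&w=0,&&T=0&&\text{on }\Gamma_W\setminus\Gamma_H .
\end{aligned}
$$
The initial state and all terms denoted by $f$ are unknown. The input is $b\in C_c^\infty(\Sigma\times(0,\tau))$.

### 2.2. Abstract Formulation and Response Operators

Let
$$
H=\{(v,\theta)\in H^1(\Omega)^3:\ \nabla\cdot v=0,\ v|_{\Gamma_W}=0,\ \theta|_{\Gamma_W\setminus\Gamma_H}=0\}.
$$
Its closure in $L^2(\Omega)^3$ is the pivot space between $H$ and $H'$. For $U=(w,T)$, $u=(v,\theta)$ and $z=(\psi,\phi)$ in $H^1(\Omega)^3$, define
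$$
\begin{aligned}
a(u,z)&=2\nu\langle\mathbb Dv,\mathbb D\psi\rangle+\kappa\langle\nabla\theta,\nabla\phi\rangle+\alpha_v\langle v,\psi\rangle_{\Gamma_I}+\alpha_\theta\langle\theta,\phi\rangle_{\Gamma_I}-\langle\beta\theta,\psi\rangle,\\
\mathcal N(U,u,z)&=\langle(w\cdot\nabla)v+(v\cdot\nabla)w,\psi\rangle+\langle w\cdot\nabla\theta+v\cdot\nabla T,\phi\rangle,
\end{aligned}
$$
and set $a_U=a+\mathcal N(U,\cdot,\cdot)$. The form $\mathcal N$ is symmetric in its first two arguments. The inequalities of Hölder and Ladyzhenskaya give
$$
|\mathcal N(U,u,z)|\le C\|U\|_{H^1}\|u\|_{H^1}\|z\|_{L^4},\qquad \|z\|_{L^4}^2\le C\|z\|_{L^2}\|z\|_{H^1}. \tag{2.2}
$$
Together with Korn's inequality this yields, uniformly for $U$ in bounded subsets of $H$,
$$
\operatorname{Re}a_U(u,\bar u)\ge c_0\|u\|_{H^1}^2-C\|u\|_{L^2}^2,\qquad u\in H, \tag{2.3}
$$
with $c_0>0$; compare [9, Section 2.2].

For $b=0$, the weak form of (2.1) is
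$$
\dot U+a(U,\cdot)+\tfrac12\mathcal N(U,U,\cdot)=f\quad\text{in }H',
$$
where $f$ collects the unknown forces. Since $f$ is unknown, we regard $U$ itself as the object to be identified. Once $U$ is known, so is $f$.

**Assumption 2.1.** The function $U=(w,T)\in C([0,\tau];H)$ is real-valued, and it is $C^\infty$ in a neighbourhood of $\Sigma\times(0,\tau)$ in $\overline\Omega\times(0,\tau)$.

Such a $U$ is called *admissible*. It is *nondegenerate at $t_0\in(0,\tau)$* if some spatial derivative of $T(\cdot,t_0)$ of positive order is nonzero at some point of $\Sigma$. For example, it suffices that the heat flux through $\Sigma$ is not identically zero at time $t_0$.

By (2.3), the forward and backward problems
$$
\langle\dot u,z\rangle+a_U(u,z)=\langle b,\phi\rangle_\Sigma\quad\forall z\in H,\qquad u(0)=0, \tag{2.4}
$$
$$
-\langle u,\dot z\rangle+a_U(u,z)=\langle c,\theta\rangle_\Sigma\quad\forall u\in H,\qquad z(\tau)=0, \tag{2.5}
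$$
are well posed in $L^2H\cap H^1(0,\tau;H')$ [22, §26]. The *linear response operator* is $\Lambda_Ub=\theta|_{\Sigma\times(0,\tau)}$, where $u=(v,\theta)$ solves (2.4).

Let $u$ solve (2.4) for $U_1$, and let $z$ solve (2.5) for $U_2$. Testing the equation for $z$ against the forward solutions for $U_1$ and for $U_2$ gives
$$
\int_0^\tau\langle c,(\Lambda_{U_2}-\Lambda_{U_1})b\rangle_\Sigma\,dt=\int_0^\tau\mathcal N(U_1-U_2,u,z)\,dt. \tag{2.6}
$$

In the nonlinear model, the flux $b$ changes the flow from $U$ to $U+u_b$, where $u_b=(v_b,\theta_b)$ solves
$$
\langle\dot u_b,z\rangle+a_U(u_b,z)+\tfrac12\mathcal N(u_b,u_b,z)=\langle b,\phi\rangle_\Sigma\quad\forall z\in H,\qquad u_b(0)=0. \tag{2.7}
$$

**Lemma 2.2.** *Let $U\in C^\infty([0,\tau];H)$ be admissible. For every real $b\in C_c^\infty(\Sigma\times(0,\tau))$ that is sufficiently small in $H^1(0,\tau;L^2(\Sigma))$, the problem (2.7) has a unique solution $u_b\in C([0,\tau];H)$. It depends smoothly on $b$, the flow $U+u_b$ is admissible, and the derivative of $b\mapsto\theta_b|_{\Sigma\times(0,\tau)}$ at $b$ is $\Lambda_{U+u_b}$.*

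*Proof.* The difference of two solutions $u,u'$ solves the homogeneous problem (2.4) for $U+\frac12(u+u')$. This gives uniqueness. Let
$$
\begin{aligned}
E&=\{u\in H^1(0,\tau;H)\cap H^2(0,\tau;H'):u(0)=\dot u(0)=0\},\\
F&=\{f\in H^1(0,\tau;H'):f(0)=0\}.
\end{aligned}
$$
The map $u\mapsto\dot u+a_U(u,\cdot)$ is an isomorphism $E\to F$ [22, §27]. The quadratic term is continuous $E\to F$ by (2.2), because $H^1(0,\tau)$ is an algebra. The implicit function theorem gives existence and smooth dependence. Differentiating (2.7) in $b$ gives (2.4) for $U+u_b$.

For regularity in time we use a parameter argument as in [2]. Extend $U$ smoothly to $\mathbb R$, and replace $U,b$ by $U(\cdot+\sigma),b(\cdot+\sigma)$. For small $|\sigma|$, the implicit function theorem gives a solution in $E$ that is smooth in $\sigma$. Since $b$ vanishes near $t=0$, uniqueness identifies this solution with $u_b(\cdot+\sigma)$ wherever both are defined. Hence $u_b\in C^\infty((0,\tau);H)$.

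Near $\Sigma$, we now read (2.7) as a stationary Stokes system with zero boundary values and a Neumann problem with smooth boundary data. Their right-hand sides are smooth in time with values in $L^{3/2}$. Apply local regularity at a flat boundary (see [7, Section IV.5] for the Stokes system) to all time derivatives. This gives successively the spatial regularities $W^{2,3/2},H^2,H^3,\dots$ near $\Sigma$. ∎

## 3. Identification of the Flow

Throughout Sections 3.1–3.4, the functions $U_1=(w_1,T_1)$, $U_2=(w_2,T_2)$ and $Z=(W,\Theta)$ are admissible. Motivated by (2.6), we assume the following.

**Assumption 3.1.** For all $b,c\in C_c^\infty(\Sigma\times(0,\tau))$, the solution $u$ of (2.4) for $U_1$ and the solution $z$ of (2.5) for $U_2$ satisfy
$$
\int_0^\tau\mathcal N(Z,u,z)\,dt=0. \tag{3.1}
$$

By linearity, $b$ and $c$ may be complex. Multiplying $u$ by $e^{-t/\epsilon^2}$ and $z$ by $e^{t/\epsilon^2}$ leaves (3.1) unchanged. We may therefore add the term $\epsilon^{-2}\langle u,z\rangle$ to the left-hand sides of (2.4) and (2.5). Until the end of Section 3.4, *forward* and *backward problem* refer to these modified equations, for $U_1$ and $U_2$ respectively.

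Set
$$
\|u\|_\epsilon^2=\epsilon^{-2}\|u\|_{L^2}^2+\|u\|_{H^1}^2,\qquad [u]_\epsilon^2=\int_0^\tau\|u\|_\epsilon^2\,dt .
$$
Suppose that the right-hand side of either problem is replaced by a functional of norm at most $\varrho(t)$ with respect to $\|\cdot\|_\epsilon$. By (2.3), for small $\epsilon$ the solution satisfies
$$
[u]_\epsilon\le C\|\varrho\|_{L^2(0,\tau)}. \tag{3.2}
$$

### 3.1. Thermal Boundary Layers

Near $\Sigma$, both problems have the strong form
$$
\begin{aligned}
(\epsilon^{-2}-\nu\Delta)v+\nabla p&=\theta\,\nabla\Pi+L'v,\qquad\nabla\cdot v=0,\\
(\epsilon^{-2}-\kappa\Delta)\theta&=L''\theta+G\cdot v .
\end{aligned}\tag{3.3}
$$
Here $G$ is smooth, and $L',L''$ are first order differential operators in $(x,y,t)$ with smooth coefficients. The function $\Pi$ is
$$
\Pi_1=\beta^xx+\beta^yy\quad\text{(forward)},\qquad \Pi_2=-T_2\quad\text{(backward)}.
$$
In both cases the flux on $\Sigma$ is $-\kappa\partial_y\theta$, since $w_2=0$ there.

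Fix $\chi\in C_c^\infty(\Sigma\times(0,\tau))$ and $\xi\in\mathbb R$, and write
$$
\lambda=\sqrt{\xi^2+1/\kappa},\qquad\mu=\sqrt{\xi^2+1/\nu},\qquad L=\partial_Y^2-\xi^2 .
$$
A *profile* is a smooth function of $(x,t,Y)$, $Y\ge0$, that vanishes for $(x,t)\notin\operatorname{supp}\chi$ and whose derivatives of all orders decay rapidly in $Y$. Let $\eta(y)$ be a cutoff that equals $1$ near $0$ and has sufficiently small support.

**Lemma 3.2.** *For either problem and every $N$ there are finite sums*
$$
\theta^{bl}=\eta e^{i\xi x/\epsilon}\sum_{j\ge0}\epsilon^j\theta_j(x,t,y/\epsilon),\qquad
\Psi^{bl}=\eta e^{i\xi x/\epsilon}\sum_{j\ge0}\epsilon^{j+3}\Psi_j(x,t,y/\epsilon),
$$
*with profiles $\theta_j,\Psi_j$ and $\theta_0=\chi e^{-\lambda Y}$, that have the following properties.*

*(i) At $Y=0$ we have $\partial_Y\Psi_j=0$. If $\xi\ne0$, then also $\Psi_j=0$ there.*

*(ii) The function $u^{bl}=(\nabla^\perp\Psi^{bl},\theta^{bl})$ satisfies the weak equation with the flux $-\kappa\partial_y\theta^{bl}|_\Sigma$, up to an error bounded by $C\epsilon^N$ times the $L^2$ norm of the test function.*

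*Proof.* With $v=\nabla^\perp\Psi$, the curl of the first equation in (3.3) is
$$
\Delta(\epsilon^{-2}-\nu\Delta)\Psi=\partial_y\Pi\,\partial_x\theta-\partial_x\Pi\,\partial_y\theta+\operatorname{curl}L'\nabla^\perp\Psi. \tag{3.4}
$$
Insert the sums in (3.4) and in the temperature equation. Expand the coefficients in powers of $y=\epsilon Y$ and compare powers of $\epsilon$. We obtain
$$
(1-\kappa L)\theta_j=f_j,\qquad L(1-\nu L)\Psi_j=F_j .
$$
Here $f_0=0$. The profile $f_j$ is determined by the profiles of index less than $j$, and $F_j$ by those and by $\theta_j$.

For $j\ge1$, solve the first equation with $\theta_j|_{Y=0}=0$. The second equation has a unique profile solution satisfying (i). Indeed, if $\xi\ne0$, then
$$
-L(1-\nu L)=\nu(\partial_Y-|\xi|)(\partial_Y-\mu)(\partial_Y+|\xi|)(\partial_Y+\mu). \tag{3.5}
$$
We invert the first two factors by integrating from infinity, and the last two with zero initial values. If $\xi=0$, we integrate twice from infinity and then solve a Neumann problem for $1-\nu\partial_Y^2$.

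With sufficiently many terms, the residuals in (3.4) and in the temperature equation are uniformly $O(\epsilon^N)$. The cutoff contributes $O(\epsilon^\infty)$.

Near the support of the layer, a test velocity is $\psi=\nabla^\perp\Phi$ with $\Phi=-\int_0^y\psi^x\,dy'$. We have $\psi=0$ and $\Phi=0$ on $\Sigma$, and $\|\Phi\|_{L^2}\le C\|\psi\|_{L^2}$. Integration by parts therefore turns the residual of the weak momentum equation into the pairing of $\Phi$ with the residual of (3.4), up to sign. This proves (ii). ∎

For $\xi\ne0$ the layer takes values in $H$. By (3.2), it differs from an exact solution by $O(\epsilon^N)$ in $L^2H$. These solutions identify the flow at the wall.

**Lemma 3.3.** *Under Assumption 3.1, $W$ and $\nabla\Theta$ vanish to infinite order on $\Sigma\times(0,\tau)$.*

*Proof.* We prove by induction on $m\ge1$ that $W=O(y^m)$ and $\nabla\Theta=O(y^{m-3})$, locally uniformly. The second statement is void for $m\le3$, and the case $m=1$ is the no-slip condition.

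Assume the claim for $m$. Since $\nabla\cdot W=0$, we can write
$$
W^x=y^mA(x,t)+O(y^{m+1}),\qquad W^y=O(y^{m+1}).
$$
For $m\ge3$ write $\nabla\Theta=y^{m-3}B(x,t)+O(y^{m-2})$. If $m>3$, then $B^x=0$, because $\partial_y\partial_x\Theta=O(y^{m-3})$ and $\partial_x\Theta=0$ on $\Sigma$.

Use in (3.1) a forward layer with parameters $(\xi,\chi)$ and a backward layer with parameters $(-\xi,\chi')$, where $\xi\ne0$ and $N$ is large. By (3.4), the leading forward stream function is
$$
\Psi_0=-\chi\,(i\xi\beta^y+\lambda\beta^x)V(Y),
$$
where $V$ is the decaying solution of $-L(1-\nu L)V=e^{-\lambda Y}$ with $V(0)=V'(0)=0$.

Both velocities are of size $\epsilon^2$. Hence the two momentum terms of $\mathcal N$ contribute $O(\epsilon^{m+4})$. The term $\langle W\cdot\nabla\theta,\phi\rangle$ is of order $\epsilon^m$. The term $\langle v\cdot\nabla\Theta,\phi\rangle$ is of order $\epsilon^m$ if $m\ge3$, and it is $O(\epsilon^3)$ otherwise.

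Divide (3.1) by $\epsilon^m$ and let $\epsilon\to0$. Since $\chi$ and $\chi'$ are arbitrary, we obtain $A=0$ if $m<3$. If $m\ge3$, we obtain at every $(x,t)$
$$
\frac{i\xi\,m!\,A}{(2\lambda)^{m+1}}=(i\xi\beta^y+\lambda\beta^x)(i\xi B^y-\lambda B^x)\,Q(\xi),\qquad
Q(\xi)=\int_0^\infty Y^{m-3}Ve^{-\lambda Y}dY. \tag{3.6}
$$
For $m=3$ we have used $\int_0^\infty V'e^{-\lambda Y}dY=\lambda\int_0^\infty Ve^{-\lambda Y}dY$.

By (3.5), the Laplace transform of $V$ is
$$
\hat V(\sigma)=\frac1{\nu(\lambda+|\xi|)(\lambda+\mu)(\sigma+\lambda)(\sigma+|\xi|)(\sigma+\mu)} .
$$
Thus $Q=(-\partial_\sigma)^{m-3}\hat V(\lambda)$ is a linear combination, with positive coefficients, of terms $(\lambda+|\xi|)^{-j_1}(\lambda+\mu)^{-j_2}\lambda^{-j_3}$ with $j_1\ge2$. The functions $\lambda$ and $\mu$ are even and analytic near $\xi=0$. Hence $Q$ extends continuously to $\xi=0$, with nonzero one-sided derivatives of opposite signs.

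If $B\ne0$, then (3.6) expresses $Q$, for small real $\xi\neq0$, as a quotient of functions analytic near $0$. Such a quotient is analytic at $0$ if it is bounded, which is a contradiction. Therefore $B=0$, and then $A=0$. This completes the induction. ∎

### 3.2. Potential Flows Generated by the Heater

Let $J$ be an open segment with $\overline J\subset\Sigma$. For real $\gamma\in L^{3/2}(J)$, let $h_\gamma\in H^1(\Omega)$ solve
$$
\Delta h=0,\qquad h|_{\Gamma_V}=0,\qquad\partial_nh|_J=\gamma,\qquad\partial_nh|_{\Gamma_W\setminus J}=0 .
$$
In polar coordinates at a vertex, separation of variables writes $h_\gamma$ as a series of terms $r^\sigma\times$(trigonometric function). The exponents $\sigma\ge0$ form an arithmetic progression, and the coefficients are continuous linear functionals of $\gamma$.

Let $\mathcal D^*$ consist of those $\gamma$ for which all terms with $0<\sigma\le6$ vanish at all vertices. Set $\mathcal D=\mathcal D^*\cap C_c^\infty(J)$. The space $\mathcal D^*$ is closed and has finite codimension, so $\mathcal D$ is dense in it. For $\gamma\in\mathcal D$, the function $h_\gamma$ is smooth on $\overline\Omega$ away from the vertices, and at the vertices
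$$
|\nabla^jh_\gamma|\le C_jr^{6-j},\qquad j\ge1. \tag{3.7}
$$

For $\xi=0$, the layer of Lemma 3.2 has a nonzero normal velocity on $\Sigma$, which we now compute. Let $I\subset(0,\tau)$ be an open interval. Suppose that for $(x,t)\in J\times I$ and some integer $k\ge0$,
$$
\Pi=\Pi^*(t)+y^k\varphi(x,t)+O(y^{k+1}),\qquad
\begin{cases}\partial_x\varphi\ne0&\text{if }k=0,\\ \varphi\ne0&\text{if }k\ge1.\end{cases} \tag{3.8}
$$
This always holds for $\Pi_1$, with $k=0$ if $\beta^x\ne0$ and with $k=1$ otherwise.

Take $\xi=0$ and $\chi\in C_c^\infty(J\times I)$. By (3.4), we have $\Psi_j=0$ for $j<k$, and
$$
\partial_Y^2(1-\nu\partial_Y^2)\Psi_k=\big(kY^{k-1}\varphi\,\partial_x\chi+\lambda Y^k\chi\,\partial_x\varphi\big)e^{-\lambda Y}.
$$
The function $\varpi(Y)=Y-\sqrt\nu(1-e^{-Y/\sqrt\nu})$ is positive for $Y>0$ and solves the homogeneous equation. It satisfies $\varpi(0)=\varpi'(0)=0$ and $\varpi'''(0)=-1/\nu$. Multiplying by $\varpi$ and integrating by parts gives
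$$
\Psi_k|_{Y=0}=D\chi:=k\,d_{k-1}\varphi\,\partial_x\chi+\lambda d_k(\partial_x\varphi)\chi,\qquad d_j=\int_0^\infty Y^je^{-\lambda Y}\varpi\,dY>0, \tag{3.9}
$$
where the first term is absent for $k=0$. By (3.8), $\partial_xD$ is an ordinary differential operator in $x$ of order one or two. Its leading coefficient vanishes nowhere, and its coefficients are smooth in $(x,t)$.

**Lemma 3.4.** *Consider either problem and assume (3.8). Suppose that $\gamma=\partial_xD\chi$ is a finite sum of products of functions in $C_c^\infty(I)$ and functions in $\mathcal D$. Put $h(t)=h_{\gamma(t)}$, and let $u^{bl}$ be the layer with $\xi=0$ and $N\ge k+5$. Then the exact solution with the flux of $u^{bl}$ has the form*
$$
u^{bl}+\epsilon^{k+3}\tilde u,\qquad\tilde u=(\nabla h+v^{w},0)+e,\qquad[e]_\epsilon\le C .
$$
*Here $|v^w|\le C$, $\|v^w\|_{L^2L^2}\le C\epsilon^{1/2}$, and $(W\cdot\nabla)v^w\to0$ in $L^2L^2$ as $\epsilon\to0$.*

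*Proof.* We first correct the tangential velocity of $\nabla h$ on the walls. Let $S$ be a wall side between consecutive vertices. Choose positively oriented coordinates $(x',y')$ in which $S=(0,l)\times\{0\}$ and $y'$ increases into $\Omega$. Let $t_S$ be the unit vector in the direction of $x'$.

For small $\delta>0$, the lens $\{0<y'<\delta x'(l-x')\}$ lies in $\Omega$, and its closure meets $\Gamma$ only in $\overline S$. Let $\eta_1$ be a cutoff equal to $1$ near $0$ and supported in $[0,1)$. On the lens define
$$
\varsigma_S=\partial_{x'}h(x',0,t)\,\eta_1\Big(\frac{y'}{\delta x'(l-x')}\Big),\qquad E_S=e^{-y'/(\epsilon\sqrt\nu)},
$$
and extend $\varsigma_S$ by zero. By (3.7), $\varsigma_S\in C^2(\overline\Omega)$, and it vanishes together with its gradient on $\Gamma\setminus S$. The divergence-free field
$$
K_S=\nabla^\perp\big[\epsilon\sqrt\nu\,\varsigma_S(1-E_S)\big]=-\varsigma_SE_S\,t_S+\epsilon\sqrt\nu(1-E_S)\nabla^\perp\varsigma_S
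$$
cancels the tangential component of $\nabla h$ on $S$ and vanishes on $\Gamma\setminus S$. We set $v^w=-\sum_S\varsigma_SE_St_S$.

By (3.9), we have $\Psi^{bl}|_\Sigma=\epsilon^{k+3}(D\chi+\epsilon\Psi^\sharp)$, where $\Psi^\sharp$ is a polynomial in $\epsilon$ with coefficients in $C_c^\infty(J\times I)$. Define
$$
\hat v=\nabla h+\sum_SK_S-\epsilon\nabla^\perp(\eta\Psi^\sharp).
$$
Since $n=(0,-1)$ on $\Sigma$, the function $u^{bl}+\epsilon^{k+3}(\hat v,0)$ takes values in $H$. It is smooth and compactly supported in time. Moreover, $\hat v=\nabla h+v^w+e_1$, where $e_1$ and $\dot e_1$ are bounded in $\|\cdot\|_\epsilon$.

We next estimate the residual of $(\hat v,0)$ against a test function $z=(\psi,\phi)\in H$. The contribution of $e_1$ is at most $C\|z\|_\epsilon$. We have $\epsilon^{-2}\langle\nabla h,\psi\rangle=0$, because $h=0$ on $\Gamma_V$ and $\psi=0$ on $\Gamma_W$. The other terms containing $\nabla h$ are at most $C\|z\|_{H^1}$. Furthermore,
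$$
\epsilon^{-2}\langle v^w,\psi\rangle+2\nu\langle\mathbb Dv^w,\mathbb D\psi\rangle=\big\langle(\epsilon^{-2}-\nu\Delta)v^w-\nu\nabla(\nabla\cdot v^w),\psi\big\rangle .
$$
There is no boundary term, since $\psi=0$ on $\Gamma_W$ and $\nabla v^w=0$ on $\Gamma_V$. The field on the right is uniformly $O(\epsilon^{-1})$, because $(\epsilon^{-2}-\nu\Delta)E_S=0$ and $t_S\cdot\nabla E_S=0$. This term is therefore at most $C\|z\|_\epsilon$.

The same bound holds for the remaining terms, since $|v^w|+|\dot v^w|+\epsilon|\nabla v^w|\le C$. These estimates apply to both problems. Lemma 3.2 and (3.2) now give $[e]_\epsilon\le C$.

The first two bounds for $v^w$ are immediate. On a lens,
$$
|W|\,|\nabla(\varsigma_SE_S)|\le C\,|W/y'|\,(y'/\epsilon)E_S .
$$
The function $W/y'$ is square integrable by the one-dimensional Hardy inequality. The last assertion follows by dominated convergence. ∎

### 3.3. Products of Potential Flows

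The conditions imposed on $\gamma$ have finite codimension, so we need a density result that tolerates finite rank errors. We use the following theorem of Luecking [18].

*If $\mathsf m$ is a compactly supported complex Borel measure on $\mathbb C$ and the matrix $\big(\int\zeta^i\bar\zeta^j\,d\mathsf m\big)_{i,j\ge0}$ has finite rank, then $\mathsf m$ is a finite linear combination of point masses.*

**Lemma 3.5.** *Let $\mathsf A\in L^2(\Omega;\mathbb R^{2\times2})$ be bounded near $\overline J$, and let $\mathsf a\in L^2(\Gamma_V)$. Suppose that the bilinear form*
$$
M(\gamma,\gamma')=\int_\Omega\nabla h_\gamma^T\,\mathsf A\,\nabla h_{\gamma'}+\int_{\Gamma_V}\mathsf a\,\partial_nh_\gamma\,\partial_nh_{\gamma'}
$$
*has finite rank on $\mathcal D$. Then $\mathsf A$ is symmetric and trace-free almost everywhere.*

*Proof.* The map $\gamma\mapsto\nabla h_\gamma$ is continuous from $\mathcal D^*$ to $L^2(\Omega)$. It is also continuous in the uniform norm outside any neighbourhood of $\overline J$, by reflection across the sides and by the series at the vertices. Hence $M$ is continuous on $\mathcal D^*$. A rank bound is expressed by vanishing determinants, so $M$ has finite rank on $\mathcal D^*$.

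Let $\zeta$ map $\Omega$ conformally onto the upper half of the unit disc, taking $J$ onto the open semicircle. The vents are mapped onto intervals $[\zeta_1,\zeta_2]$ and $[\zeta_3,\zeta_4]$, where $-1<\zeta_1<\dots<\zeta_4<1$. For a large integer $l$, set
$$
R(\zeta)=\prod_{j=1}^4(\zeta-\zeta_j)^{1/2}\prod_{\text{vertices }P}(\zeta-\zeta(P))^l ,
$$
with principal branches. On $(-1,1)$, this function is imaginary on the two intervals and real elsewhere.

Let $p$ be a real polynomial with $\int_{\zeta_2}^{\zeta_3}Rp=0$, and put $h=\operatorname{Re}\int_{\zeta_1}^{\zeta}Rp$, regarded as a function on $\Omega$. It is harmonic, belongs to $H^1(\Omega)$ and vanishes on $\Gamma_V$. Its harmonic conjugate is locally constant on $\Gamma_W\setminus\overline J$, so $\partial_nh=0$ there. On $J$, the derivative $\zeta'$ grows at most like the inverse square root of the distance to the endpoints. Thus $\partial_nh\in L^{3/2}(J)$.

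At a vertex $P$, the map $\zeta$ behaves like a positive power of $r$. For large $l$ we therefore have $h-h(P)=O(r^7)$, and $\rho:=R(\zeta)\zeta'$ is bounded near $P$. Consequently $h=h_\gamma$ for some $\gamma\in\mathcal D^*$, and
$$
\partial_xh-i\partial_yh=\rho\,p(\zeta).
$$

On two such functions, with polynomials $p$ and $q$, the form $M$ equals
$$
\mathcal B(p,q)=\operatorname{Re}\int_\Omega\Big(\alpha|\rho|^2p(\zeta)\overline{q(\zeta)}+\alpha'\rho^2p(\zeta)q(\zeta)\Big)+\int_{\Gamma_V}\mathsf a'\,p(\zeta)q(\zeta).
$$
Here
$$
\alpha=\tfrac12\big(\mathsf A_{11}+\mathsf A_{22}-i(\mathsf A_{12}-\mathsf A_{21})\big),
$$
the function $\alpha'$ comes from the symmetric trace-free part of $\mathsf A$, and $\mathsf a'\in L^2(\Gamma_V)$ does not depend on $p$ or $q$. We have used that $p(\zeta)$ and $q(\zeta)$ are real on $\Gamma_V$.

This formula defines $\mathcal B$ on all real polynomials. It has finite rank, since it has finite rank on a subspace of codimension at most one. Hence the form
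$$
\mathcal B(\zeta p,q)-\mathcal B(p,\zeta q)=\operatorname{Re}\int_\Omega\alpha|\rho|^2(\zeta-\bar\zeta)\,p(\zeta)\overline{q(\zeta)}
$$
also has finite rank.

Let $\mathsf m_+$ be the image of the measure $\frac12\alpha|\rho|^2(\zeta-\bar\zeta)\,dx\,dy$ under $\zeta$. Let $\mathsf m_-$ be the image of the complex conjugate measure under $\bar\zeta$. The last form equals $\int p\bar q\,d(\mathsf m_++\mathsf m_-)$. The measure $\mathsf m_++\mathsf m_-$ is absolutely continuous, so it is zero by Luecking's theorem. Its two parts are carried by disjoint half-discs, and therefore $\mathsf m_+=0$. Since $\rho\ne0$ and $\zeta\ne\bar\zeta$ in $\Omega$, we conclude that $\alpha=0$. ∎

### 3.4. Determination Inside the Room

**Proposition 3.6.** *If Assumption 3.1 holds and $U_2$ is nondegenerate at $t_0$, then $Z(t_0)=0$.*

*Proof.* Let $I_0\subset(0,\tau)$ be any open interval containing $t_0$. By continuity, it suffices to show that $Z$ vanishes on some open subinterval of $I_0$.

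*Step 1: Choice of the fluxes.* If $\partial_xT_2\not\equiv0$ on $\Sigma\times I_0$, take $k=0$. Otherwise let $k\ge1$ be the least integer such that $\partial_y^kT_2\not\equiv0$ on $\Sigma\times I_0$. It exists by nondegeneracy. Then (3.8) holds for $\Pi_2$ on some rectangle $J\times I\subset\Sigma\times I_0$. Let $D_1$ and $D_2$ be the operators (3.9) of the forward and backward problems.

Given $\gamma\in C_c^\infty(J\times I)$, solve $\partial_xD_j\chi=\gamma$ with $\chi=0$ near the left end of $J$. By Green's formula, $\chi$ has compact support if every $\gamma(\cdot,t)$ is orthogonal to the kernel of the transposed operator. This kernel has dimension one or two, and it has a basis depending smoothly on $t$.

These orthogonality conditions define subspaces $\mathcal D_j(t)\subset\mathcal D$ of codimension at most two. After shrinking $I$, we may assume that both codimensions are constant in $t$. Each $\gamma_0\in\mathcal D_j(t_1)$ then extends to a smooth family $\gamma(t)\in\mathcal D_j(t)$, for $t$ near $t_1$, inside a fixed finite-dimensional subspace of $\mathcal D$. To see this, choose a finite-dimensional subspace that contains $\gamma_0$ and on which the conditions at $t_1$ attain their rank. The conditions have constant rank on this subspace for $t$ near $t_1$, so their kernel varies smoothly.

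Multiply such a family by a cutoff $\varrho(t)$ supported near $t_1$. Lemma 3.4 then applies to both problems. It gives a forward solution with $\tilde u=(\tilde v,\tilde\theta)$ and potential $h$, and a backward solution with $\tilde z=(\tilde\psi,\tilde\phi)$ and potential $g$.

By Lemma 3.3 and the rapid decay of the profiles, every term of (3.1) that contains one of the two layers of Lemma 3.2 is $O(\epsilon^\infty)$. Hence
$$
\int_0^\tau\mathcal N(Z,\tilde u,\tilde z)\,dt=O(\epsilon^\infty). \tag{3.10}
$$
Lemma 3.4 and (2.2) give
$$
\tilde u\to(\nabla h,0),\qquad\tilde z\to(\nabla g,0)\qquad\text{in }L^2L^4, \tag{3.11}
$$
and the remainders $e$ tend weakly to zero in $L^2H^1$.

*Step 2: The velocity.* By the preceding statements and the last assertion of Lemma 3.4,
$$
(W\cdot\nabla)\tilde v+(\tilde v\cdot\nabla)W\rightharpoonup(W\cdot\nabla)\nabla h+(\nabla h\cdot\nabla)W\qquad\text{in }L^2L^{4/3}.
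$$
The function $W\cdot\nabla\tilde\theta+\tilde v\cdot\nabla\Theta$ is bounded in $L^2L^{4/3}$, while $\tilde\phi\to0$ in $L^2L^4$. We can therefore pass to the limit in (3.10).

Observe that
$$
(W\cdot\nabla)\nabla h+(\nabla h\cdot\nabla)W=\nabla(W\cdot\nabla h)+(\operatorname{curl}W)\nabla^\perp h .
$$
Since $\Delta g=0$, $W=0$ on $\Gamma_W$ and $\nabla h=(\partial_nh)n$ on $\Gamma_V$, the limit is
$$
\int_I\Big(\int_\Omega(\operatorname{curl}W)\,\nabla^\perp h\cdot\nabla g+\int_{\Gamma_V}(W\cdot n)\,\partial_nh\,\partial_ng\Big)dt=0 .
$$
Let $\varrho^2$ concentrate at $t_1$. The form in parentheses, taken at time $t_1$, then vanishes on $\mathcal D_1(t_1)\times\mathcal D_2(t_1)$. It therefore has finite rank on $\mathcal D$.

Its matrix $\mathsf A$ is antisymmetric, so Lemma 3.5 gives $\operatorname{curl}W(t_1)=0$. Thus $W^x-iW^y$ is holomorphic in $\Omega$ and vanishes on $\Sigma$. It follows that $W=0$ for all $t_1\in I$.

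*Step 3: The temperature.* The forward solution vanishes before $I$, and the backward solution vanishes after $I$. Since $W=0$ on $I$, relation (3.10) reduces to
$$
\int_I\langle\tilde v\cdot\nabla\Theta,\ \epsilon^{-2}\tilde\phi\rangle\,dt=O(\epsilon^\infty). \tag{3.12}
$$
Test the backward problem with $(0,\vartheta)\in H$ and subtract the equation of the layer. By the choice of $N$, this gives
$$
\epsilon^{-2}\langle\vartheta,\tilde\phi\rangle-\langle\vartheta,\partial_t\tilde\phi\rangle+a_{U_2}\big((0,\vartheta),(0,\tilde\phi)\big)=\langle\vartheta,\beta\cdot\tilde\psi\rangle+O(\epsilon^2)\|\vartheta\|_{L^2}.
$$
The estimate (3.2) also holds for this scalar equation.

Put $f_\epsilon=(\beta\cdot\nabla g)\min\{1,\operatorname{dist}(\cdot,\Gamma)/\epsilon\}$. Then $f_\epsilon$ vanishes on $\Gamma$, its time derivative is uniformly bounded, and
$$
\|\beta\cdot\tilde\psi-f_\epsilon\|_{L^2L^2}\le C\epsilon^{1/2},\qquad\|f_\epsilon\|_{L^2H^1}\le C\epsilon^{-1/2}.
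$$
Applying (3.2) to the equation for $\epsilon^{-2}\tilde\phi-f_\epsilon$ yields
$$
[\epsilon^{-2}\tilde\phi-f_\epsilon]_\epsilon\le C\epsilon^{-1/2}.
$$
This difference thus tends to zero in $L^2L^2$, and by (2.2) it is bounded in $L^2L^4$. Consequently $\epsilon^{-2}\tilde\phi\rightharpoonup\beta\cdot\nabla g$ in $L^2L^4$. Together with (3.11) and (3.12), this gives
$$
\int_I\int_\Omega(\nabla h\cdot\nabla\Theta)(\beta\cdot\nabla g)\,dt=0 .
$$

We localize in time as in Step 2. Lemma 3.5 shows that the matrix $\nabla\Theta\,\beta^T$ is symmetric and trace-free. Hence $\nabla\Theta$ is both parallel and orthogonal to $\beta\ne0$, so $\nabla\Theta=0$. The boundary condition on $\Gamma_W\setminus\Gamma_H$ gives $\Theta=0$ on $I$. ∎

### 3.5. The Uniqueness Theorems

**Theorem 3.7.** *Let $U_1$ and $U_2$ be admissible flows in the room of Section 2.1. Assume that $\Lambda_{U_1}b=\Lambda_{U_2}b$ for all $b\in C_c^\infty(\Sigma\times(0,\tau))$. Then $U_1(t_0)=U_2(t_0)$ in $\Omega$ for every $t_0\in(0,\tau)$ at which at least one of the flows is nondegenerate.*

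*Proof.* By symmetry, assume that $U_2$ is nondegenerate at $t_0$. By (2.6), Assumption 3.1 holds with $Z=U_1-U_2$. Proposition 3.6 applies. ∎

In the nonlinear model the heater can create the required temperature gradient itself, and the nondegeneracy condition disappears.

**Theorem 3.8.** *Let $U_1,U_2\in C^\infty([0,\tau];H)$ be admissible flows in the room of Section 2.1, and let $u_{j,b}=(v_{j,b},\theta_{j,b})$ solve (2.7) for $U_j$. Assume that*
$$
\theta_{1,b}=\theta_{2,b}\qquad\text{on }\Sigma\times(0,\tau)
$$
*for all real $b\in C_c^\infty(\Sigma\times(0,\tau))$ that are sufficiently small in $H^1(0,\tau;L^2(\Sigma))$. Then $U_1=U_2$ in $\Omega\times[0,\tau]$. In particular, the initial states coincide, and the forces coincide as elements of $H'$.*

*Proof.* Fix $t_0\in(0,\tau)$ and a flux $b_0$ with $b_0(\cdot,t_0)\not\equiv0$. For small $\delta>0$, set $U_j^\delta=U_j+u_{j,\delta b_0}$. By Lemma 2.2 these flows are admissible. Differentiating the data at $\delta b_0$ gives $\Lambda_{U_1^\delta}=\Lambda_{U_2^\delta}$.

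On $\Sigma$, the temperature of $U_2^\delta$ satisfies
$$
\kappa\partial_nT_2^\delta=\kappa\partial_nT_2+\delta b_0 .
$$
Hence $U_2^\delta$ is nondegenerate at $t_0$ for all small $\delta$, with at most one exception. Theorem 3.7 gives $U_1^\delta(t_0)=U_2^\delta(t_0)$. Letting $\delta\to0$ yields $U_1(t_0)=U_2(t_0)$. The endpoints $t_0=0$ and $t_0=\tau$ follow by continuity. ∎

**Remark 3.9.** Buoyancy is necessary in both theorems. If $\beta=0$, then the velocity component vanishes in (2.4) and in (2.7), and the responses do not depend on $T$.

## 4. Identification of Steady States of the Room Model

Let $U$ be admissible and independent of time. The transfer function of the segment is $P_U(s)b=\theta|_\Sigma$, where $u=u_U(s;b)\in H$ solves
$$
s\langle u,z\rangle+a_U(u,z)=\langle b,\phi\rangle_\Sigma\qquad\forall z\in H .
$$
We write $z_U(s;c)$ for the solution of the transposed problem.

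By (2.3) and compactness of the embedding $H\subset L^2(\Omega)^3$, these functions are meromorphic in $s\in\mathbb C$. For $U$ in a bounded subset of $H$, the estimates (2.2) and (2.3) give a common $\omega_0$ such that no $i\omega$ with $\omega\ge\omega_0$ is an eigenvalue.

**Theorem 4.1.** *Consider admissible steady flows in the room of Section 2.1.*

*(i) Let $U_1$ or $U_2$ be nondegenerate. If $P_{U_1}(i\omega)=P_{U_2}(i\omega)$ for all $\omega$ in a nonempty open interval, apart from poles, then $U_1=U_2$.*

*(ii) Let $\mathcal E$ be a finite-dimensional space of admissible steady flows, and let $\mathcal K\subset\mathcal E$ be a compact set of nondegenerate ones. Then there are finitely many $b_j,c_j\in C_c^\infty(\Sigma)$, frequencies $\omega_j$, and a constant $C$ such that*
$$
\|U_1-U_2\|_{H^1}\le C\max_j\big|\big\langle c_j,\big(P_{U_1}(i\omega_j)-P_{U_2}(i\omega_j)\big)b_j\big\rangle_\Sigma\big|\qquad\forall\,U_1,U_2\in\mathcal K .
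$$

*Proof.* For an admissible steady $Z$ and $b,c\in C_c^\infty(\Sigma)$, define
$$
F_{b,c}(s;U_1,U_2,Z)=\mathcal N\big(Z,u_{U_1}(s;b),z_{U_2}(s;c)\big).
$$
As in (2.6),
$$
\langle c,(P_{U_2}(s)-P_{U_1}(s))b\rangle_\Sigma=F_{b,c}(s;U_1,U_2,U_1-U_2). \tag{4.1}
$$

We claim that if $U_2$ is nondegenerate and $Z\ne0$, then some $F_{b,c}$ is a nonzero meromorphic function of $s$. Suppose that all of them vanish. Consider (2.4) and (2.5) with fluxes $b(x)\varrho(t)$ and $c(x)\varrho'(t)$, where $\varrho,\varrho'\in C_c^\infty(0,\tau)$ are arbitrary. Continue the solutions to $t\in\mathbb R$, so that $u=0$ for $t\le0$ and $z=0$ for $t\ge\tau$.

For large $s_0$, both $e^{-s_0t}u$ and $e^{s_0t}z$ belong to $L^2(\mathbb R;H)$. Parseval's formula on the line $\operatorname{Re}s=s_0$ gives (3.1) for these fluxes. Their linear span is dense in $L^2(\Sigma\times(0,\tau))$, so Assumption 3.1 holds. Proposition 3.6 gives $Z=0$, which proves the claim.

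Part (i) follows from the claim, (4.1) and the identity theorem.

For part (ii) we use a compactness argument of the kind found in [1, 8]. Let $\mathcal S$ be the unit sphere of $\mathcal E$. At each point of $\mathcal K\times\mathcal K\times\mathcal S$, the claim provides $b$, $c$ and $\omega\ge\omega_0$ with $F_{b,c}(i\omega;U_1,U_2,Z)\ne0$. This quantity is continuous in $(U_1,U_2,Z)$. Finitely many triples $(b_j,c_j,\omega_j)$ therefore give a positive lower bound for $\max_j|F_{b_j,c_j}(i\omega_j;\cdot)|$ on the whole compact set. Linearity in $Z$ and (4.1) complete the proof. ∎

As an example, consider the room of [9, Section 4]. There $\Omega=(0,1)^2$, the heater is the strip $3/8<x<5/8$ on the floor, the body force is smooth, and
$$
f_T=5\sin(2\pi x)\cos(2\pi y).
$$
Let $\Sigma$ be any open segment whose closure lies in this strip. Every weak steady state in $H$ is smooth near $\Sigma$, by the local regularity argument of Lemma 2.2.

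Every such state is also nondegenerate. Otherwise $f_T=-\kappa\Delta T+w\cdot\nabla T$ would vanish on $\Sigma$, and $5\sin(2\pi x)$ does not. By Theorem 4.1(i), distinct steady states of this room have distinct transfer functions on every such $\Sigma$, whether or not they are stable.

Any finite collection of these states can be told apart by one flux shape, one observation weight and one frequency. Indeed, choose a finite-dimensional space of shapes that contains a separating pair $(b,c)$ for each pair of states. On this space, and for $\omega>\omega_0$, each of the finitely many differences (4.1) at $s=i\omega$ is a nonzero real-analytic function of $(b,c,\omega)$. Their product is therefore nonzero at some point.

## 5. Conclusion

We showed that heating and observing one arbitrarily short wall segment determines a Boussinesq flow in an entire simply connected polygonal room. The geometry and the constants must be known, the buoyancy must be nonzero, and the flow must be smooth in time and smooth near the segment. For the linearized equations the same holds at times when the temperature gradient does not vanish to infinite order along the whole segment. In particular, a nondegenerate steady state, as required by the controller design of [9], is determined by the thermal transfer function of the radiator.

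The uniqueness theorems use infinitely many input shapes, and we proved stability only on compact finite-dimensional families. We have not settled whether nondegeneracy can be dropped in Theorem 3.7. The proof also does not cover three-dimensional rooms, or heating and observation on disjoint segments.
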